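\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{eg}{Example}

\newcommand{\cl}{\mathrm{cl}}
\newcommand{\mincut}{\mathrm{mincut}}
\newcommand{\mcsim}{\stackrel{\mathrm{mcut}}{\sim}}

\begin{document}

\title{Counting Minimum-Cut Equivalence Classes\\ for Secure Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a single-source acyclic network with a set $E$ of unit capacity channels, a field size sufficient for security-level $r$ is given by the number of sinks and the number $N_r$ of minimum-cut equivalence classes of wiretap sets. The known algorithm for $N_r$ works through a list of up to $\binom{|E|}{r}$ wiretap sets. We show that a randomized algorithm estimates $N_r$ within $1\pm\varepsilon$ in time $r^{O(r)}\varepsilon^{-2}|E|^3$, and that a deterministic one, in time $r^{O(r)}|E|^3$, bounds $\log N_r$ from above with an excess of $O(r\log r)$ bits. Both also work when only a prescribed set of channels can be tapped. Conversely, computing $N_r$ exactly is $\#\mathrm{W}[1]$-hard with parameter $r$. When $r$ is part of the input, approximating $N_r$ within a factor $2^{|E|^\gamma}$ is NP-hard for some $\gamma>0$. Under the randomized exponential time hypothesis, a factor $2$ cannot be achieved in time $2^{o(r)}|E|^{O(1)}$.
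\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{secure} linear network code (SLNC) of security-level $r$ delivers a message to every sink and reveals nothing about it on any $r$ channels. Cai and Yeung \cite{CY} constructed such codes over fields whose size is of the order of the number of wiretap sets. Guang, Lu and Fu \cite{GLF} observed that wiretap sets with a common minimum cut can be protected together. They proved that having a common minimum cut is an equivalence relation, and replaced the number of wiretap sets by the number $N_r$ of equivalence classes. Guang and Yeung \cite{GY} pointed out that this bound is of little practical use unless it can be evaluated. They found a canonical representative of each class, its primary minimum cut, and gave an algorithm that is polynomial in the network size and the length of the list of wiretap sets. The same representatives underlie later constructions \cite{GYF}. For security-level $r$, however, the list has up to $\binom{|E|}{r}$ members.

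We ask whether the classes can be counted without visiting them, in a time whose exponent in the network size does not depend on $r$. The answer is yes for approximate counting and, under a standard hypothesis, no for exact counting. For the positive result we encode the classes in a union of $r^{O(r)}$ Cartesian products of channel-sets, whose total size is at most $r^{O(r)}N_r$ however large the network is. This gives a certified bound, an approximation scheme, and an exactly uniform sampler of classes. We then show that, under the randomized exponential time hypothesis, the dependence on $r$ cannot be made subexponential. An example at the end illustrates the encoding.

\section{The Number of Equivalence Classes}

\subsection{Related Works}

Let $G=(V,E)$ be a finite acyclic network with unit capacity channels, no isolated nodes, a single source $s$ and a set $T$ of sinks. Parallel channels are allowed. Let $C_{\min}$ be the least minimum cut capacity between $s$ and a sink. A \emph{cut for} a channel-set $A$ is a channel-set meeting every path that starts at the source and ends with a channel of $A$. The least size of such a cut is $\mincut(s,A)$.

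Among the sets with $|A|=\mincut(s,A)=r$, write $A\mcsim A'$ if $A$ and $A'$ have a common minimum cut. Let $N_r$ be the number of equivalence classes.

\begin{thm}[\cite{GLF}, \cite{GY}]\label{thm:known}
If $\omega+r\le C_{\min}$, $q\ge |T|$ and $q>N_r$, then there is an $\mathbb{F}_q$-valued SLNC of rate $\omega$ and security-level $r$.
\end{thm}

We also allow a restricted wiretapper \cite{ESS}, who can reach only the channels in a set $W\subseteq E$ with $\mincut(s,W)\ge r$. Let $N_r(W)$ be the number of classes that contain a subset of $W$. By the general bound of \cite{GY}, it plays the role of $N_r=N_r(E)$ for this wiretapper.

We use two facts from matroid theory. First, $A\mapsto\mincut(s,A)$ is the rank function of a matroid, a gammoid \cite[Sec.~2.4]{Oxley}. By Menger's theorem it equals the largest number of edge-disjoint paths from $s$ that end with channels of $A$. Second, if $f$ is an increasing, submodular, integer-valued set function, then the sets $A$ with $|B|\le f(B)$ for all nonempty $B\subseteq A$ are the independent sets of a matroid (Edmonds and Rota; see \cite[Sec.~11.1]{Oxley}).

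The closest counting result we know is due to Lund \cite{Lund}. He determines the number of rank-$r$ flats spanned by a real point set as a product of $r$ terms, up to factors depending on $r$, provided that the last term is large enough. Gammoids are representable over the reals, so this applies to $N_r$ by Proposition~\ref{prop:flat} below. His constants are not explicit, the lower bound rests on the Szemer\'edi--Trotter theorem, and algorithms are not considered. Our Lemma~\ref{lem:cover} adapts the covering idea of his upper bound. Our Lemma~\ref{lem:count} uses minimum cuts in place of incidence geometry.

\subsection{Our Contributions}

We first express the relation in terms of closures. Join a new node $s_0$ to $s$ by $|E|+1$ parallel \emph{imaginary} channels, and let all paths start at $s_0$. This does not change the minimum cuts for subsets of $E$. For a set $X$ of real or imaginary channels, let $\rho(X)$ be its minimum cut capacity, and put
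\[
\cl(X)=\{e:\ \rho(X+e)=\rho(X)\}.
\]
Here $X+e$ and $X-e$ denote adding and removing one element.

A \emph{flat} will mean the closure of a subset of $E$, and a \emph{$W$-flat} the closure of a subset of $W$. A flat contains no imaginary channel, because a maximum system of paths to a subset of $E$ can avoid any given one.

For $e\in E$ let $\Phi(e)$ be the set of channels entering the tail of $e$, and let $\Phi(B)=\bigcup_{e\in B}\Phi(e)$. For a flat $F$ define
\[
\partial F=\{e\in F:\ \Phi(e)\not\subseteq F\}.
\]
Call $A\subseteq E$ \emph{primary} if $\Phi(a)\not\subseteq\cl(A)$ for every $a\in A$.

If $X$ is a cut for $Y$, then every cut for $X$ is a cut for $X\cup Y$. Therefore
\begin{equation}\label{eq:cut}
X\text{ is a cut for }Y\quad\Longrightarrow\quad Y\subseteq\cl(X).
\end{equation}
In particular $e\in\cl(\Phi(e))$, and every minimum cut for $Y$ has the same closure as $Y$.

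The next proposition restates, in the form we need, the primary minimum cuts of \cite{GY}. In parameterized complexity these are known as closest sets \cite{KW}.

\begin{prop}\label{prop:flat}
For every flat $F$, the set $\partial F$ is the unique minimum cut for $F$. Hence $|\partial F|=\rho(F)$ and $\cl(\partial F)=F$. Moreover:
\begin{enumerate}
\item $A\mcsim A'$ if and only if $\cl(A)=\cl(A')$. Thus $N_r(W)$ is the number of $W$-flats of rank $r$.
\item $N_r$ is the number of primary sets of size $r$. A primary set $A$ is the only cut for $A$ with at most $|A|$ channels.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
Let $X$ be a minimum cut for $F$, so that $\cl(X)=F$. If $e\in F\setminus X$, then $X$ is a cut for $\Phi(e)$, and $\Phi(e)\subseteq F$ by (\ref{eq:cut}). Thus $\partial F\subseteq X$. On any path ending in $F$, the first channel that belongs to $F$ lies in $\partial F$. So $\partial F$ is a cut for $F$, and $X=\partial F$.

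Sets with a common minimum cut have the same closure. Conversely, sets with the same closure $F$ have the common minimum cut $\partial F$. This proves 1).

Each $\partial F$ is primary. If $A$ is primary and $F=\cl(A)$, then $A\subseteq\partial F$ and $|\partial F|=\rho(A)\le|A|$, so $A=\partial F$. Every cut for $A$ is then a cut for $F$, and 2) follows.
\end{IEEEproof}

From now on we identify a class with its flat. In running times, $r^{O(r)}$ is read as a constant when $r=1$.

\begin{thm}\label{thm:encode}
Let $1\le r\le\mincut(s,W)$. In deterministic time $r^{O(r)}|E|^3$ one can construct a set $\Omega$, presented as a disjoint union of at most $(3r^4)^r$ Cartesian products of channel-sets, with the following properties.
\begin{enumerate}
\item $|\Omega|\le 2(3r^4)^r\,N_r(W)$.
\item There is an injection from the $W$-flats of rank $r$ into $\Omega$. Given an element of $\Omega$, one can decide in time $O(r^2|E|^2)$ whether it lies in the image and, if so, recover the flat.
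\end{enumerate}
\end{thm}

The proof is recursive and needs two lemmas. For both, fix a $W$-flat $K$ with $k=r-\rho(K)\ge1$, and write
\[
\rho_K(X)=\rho(K\cup X)-\rho(K).
\]

For each distinct flat of the form $\cl(K+w)$ with $w\in W\setminus K$, choose one channel $p\in\partial\,\cl(K+w)\setminus K$. It exists because $\partial\,\cl(K+w)$ spans $\cl(K+w)$, and it satisfies $\cl(K+p)=\cl(K+w)$. Let $P$ be the set of chosen channels. Then $\cl(K\cup A)$ is a $W$-flat for every $A\subseteq P$, and
\begin{equation}\label{eq:span}
F=\cl\big(K\cup(F\cap P)\big)\quad\text{for every $W$-flat }F\supseteq K.
\end{equation}
For $p\in P$, the set $\cl(K\cup\Phi(p))$ contains $\cl(K+p)$, and strictly so by the choice of $p$. Hence
\begin{equation}\label{eq:two}
\rho_K(\Phi(p))\ge2\quad\text{for all }p\in P.
\end{equation}

Call $A\subseteq P$ \emph{free} if $|A|\le k$ and
\begin{equation}\label{eq:free}
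\rho_K(\Phi(B))\ge|B|+1\quad\text{for all nonempty }B\subseteq A.
\end{equation}
The function $B\mapsto\rho_K(\Phi(B))-1$ is increasing and submodular. So the free sets are the independent sets of a matroid, a Dilworth truncation cut off at rank $k$. By (\ref{eq:two}), every singleton is free.

Partition $P$ into \emph{layers} by repeatedly removing a maximal free subset of what remains. The sizes of the layers are nonincreasing. For $1\le j\le k$ let $\tau_j$ be the number of layers of size at least $j$, so that $\tau_1\ge\dots\ge\tau_k$.

\begin{lemma}\label{lem:cover}
There are sets $P_1,\dots,P_k\subseteq P$ with $|P_j|\le k(\tau_j+2)$ such that every $W$-flat $F\supseteq K$ of rank $r$ satisfies
\[
\rho_K(F\cap P_j)\ge k-j+1,\qquad 1\le j\le k.
\]
\end{lemma}

\begin{IEEEproof}
Fix $j$. Let $R$ be what remains of $P$ after the first $\tau_j$ layers are removed. Let $L$ be the next layer, or $L=\emptyset$ if $R=\emptyset$. Then $L$ is a maximal free subset of $R$, and $|L|\le j-1<k$.

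Call a nonempty set $B\subseteq L$ \emph{tight} if equality holds for it in (\ref{eq:free}). If two tight sets $B,B'$ intersect, submodularity gives
\[
\rho_K(\Phi(B\cup B'))\le(|B|+1)+(|B'|+1)-(|B\cap B'|+1)=|B\cup B'|+1,
\]
so their union is tight. The maximal tight sets $B_1,\dots,B_c$ are therefore disjoint. Put
\[
Q_i=P\cap\cl(K\cup\Phi(B_i)),\qquad L_0=L\setminus(B_1\cup\dots\cup B_c).
\]
Then $B_i\subseteq Q_i$ and $\rho_K(Q_i)\le|B_i|+1$.

Let $p\in R\setminus L$. The set $L+p$ has size at most $k$ and is not free, so $\rho_K(\Phi(B+p))\le|B|+1$ for some $B\subseteq L$. By (\ref{eq:two}), $B$ is nonempty. Hence $B$ is tight and $\Phi(p)\subseteq\cl(K\cup\Phi(B))$. Since $p\in\cl(\Phi(p))$, the channel $p$ lies in some $Q_i$. We have shown that
\[
R\subseteq L_0\cup Q_1\cup\dots\cup Q_c.
\]

Let $P_j$ consist of the first $\tau_j$ layers together with one basis of each $Q_i$ with respect to $\rho_K$. Then $|P_j|\le k\tau_j+2|L|\le k(\tau_j+2)$.

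Now consider $F$. If $Q_i\subseteq F$, then $F\cap P_j$ contains a basis of $Q_i$. Otherwise $\rho_K(F\cap Q_i)\le\rho_K(Q_i)-1\le|B_i|$, because $F$ is closed and contains $K$. By (\ref{eq:span}),
\[
k=\rho_K(F\cap P)\le\rho_K(F\cap P_j)+|L_0|+\sum_{i=1}^c|B_i|\le\rho_K(F\cap P_j)+j-1.
\]
This is the required inequality.
\end{IEEEproof}

The second lemma shows that many full layers force many different classes.

\begin{lemma}\label{lem:count}
If $\tau_k\ge2r^3$, then $\tau_1\tau_2\cdots\tau_k\le2r^kN_r(W)$.
\end{lemma}

\begin{IEEEproof}
Let $n_j$ be the number of free sets of size $j$. By the augmentation axiom, a free set of size $j-1$ can be extended by a channel from each of the $\tau_j$ layers of size at least $j$. The layers are disjoint, so
\begin{equation}\label{eq:growth}
j\,n_j\ge\tau_j\,n_{j-1}\quad(1\le j\le k),\qquad\text{and hence}\qquad \tau_1\cdots\tau_k\le k!\,n_k.
\end{equation}

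Let $A$ be a free set of size $k$ and let $F=\cl(K\cup A)$. Call $A$ \emph{good} if $\rho(F)=r$ and $A\subseteq\partial F$, and \emph{bad} otherwise. By Proposition~\ref{prop:flat}, there are at most $\binom{r}{k}N_r(W)$ good sets.

Write $S=A\cap\partial F$ and $B=A\setminus S$, so that $\Phi(B)\subseteq F$. For $x\in S$ put $H_x=\cl(K\cup(A-x))$. We claim that if $A$ is bad, then some $x\in S$ satisfies
\begin{equation}\label{eq:recover}
F=H_x\quad\text{or}\quad F=\cl(H_x\cup\Phi(b))\ \text{ for some }b\in A-x.
\end{equation}

Suppose that no $x\in S$ does. Then for each $x\in S$ we have $x\notin H_x$ and $\rho(H_x)=\rho(F)-1$. For $b\in B$, the set $\cl(H_x\cup\Phi(b))$ lies between $H_x$ and $F$ and is not $F$, so it equals $H_x$. Thus $H_x$ contains $K\cup\Phi(B)\cup(S-x)$ but not $x$. Adding the channels of $S$ to $K\cup\Phi(B)$ one at a time therefore raises the rank at every step, and
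\[
\rho_K(\Phi(B))+|S|\le\rho_K(F)\le k=|B|+|S|.
\]
By (\ref{eq:free}), this forces $B=\emptyset$. Then $A\subseteq\partial F$ and $\rho_K(F)=k$, so $A$ is good. The claim is proved.

A bad set can now be specified in three steps. Choose the free set $A-x$, in at most $n_{k-1}$ ways. Choose which of the $k$ expressions in (\ref{eq:recover}) gives $F$. Finally choose $x\in\partial F$, in $\rho(F)\le r$ ways. By (\ref{eq:growth}), the number of bad sets is at most
\begin{equation}\label{eq:bad}
kr\,n_{k-1}\le\frac{k^2r}{\tau_k}\,n_k\le\frac{n_k}{2}.
\end{equation}
Hence $n_k\le2\binom rkN_r(W)$. The lemma follows from (\ref{eq:growth}) and $k!\binom rk\le r^k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:encode}]
We build a rooted tree whose nodes are labelled by $W$-flats. The root is labelled $\cl(\emptyset)$. At a node labelled $K$, let $k=r-\rho(K)$ and distinguish three cases.

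\noindent\textit{Case 1: $k=0$.} The node is a leaf and carries only the empty tuple.

\noindent\textit{Case 2: $k\ge1$ and $\tau_k\ge2r^3$.} The node is a leaf and carries the tuples in $P_1\times\dots\times P_k$.

\noindent\textit{Case 3: $k\ge1$ and $\tau_k<2r^3$.} The node has one child, labelled $\cl(K+e)$, for each $e\in P_k$. There are at most $r(2r^3+1)\le3r^4$ children, and each has parameter $k-1$.

Let $\Omega$ be the set of pairs consisting of a leaf and a tuple that it carries. There are at most $(3r^4)^r$ leaves.

We show by induction on $k$ that at most $2(3r^4)^kN_r(W)$ pairs lie in the subtree of a node with parameter $k$. In Case 1 this holds because $N_r(W)\ge1$. In Case 3 it follows from the bound on the number of children. In Case 2 every $\tau_j$ is at least $2$, so the two lemmas give
\[
\prod_{j=1}^k|P_j|\le(2r)^k\prod_{j=1}^k\tau_j\le2(2r^2)^kN_r(W).
\]
This proves 1).

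To define the injection, fix an order on $E$ and let $F$ be a $W$-flat of rank $r$. Start at the root. At a node of Case 3 with $K\subseteq F$, the set $F\cap P_k$ is nonempty by Lemma~\ref{lem:cover}. Move to the child given by its first channel; the label of this child is again contained in $F$. At the leaf so reached, for $j=k,k-1,\dots,1$, let $e_j$ be the first channel of $F\cap P_j$ outside $\cl(K\cup\{e_{j+1},\dots,e_k\})$. It exists because $\rho_K(F\cap P_j)>k-j$. Encode $F$ by this leaf and the tuple $(e_1,\dots,e_k)$. Since
\[
F=\cl(K\cup\{e_1,\dots,e_k\}),
\]
the encoding is injective. For an arbitrary element of $\Omega$, the right-hand side is a $W$-flat. The element lies in the image exactly when this flat has rank $r$ and is encoded by that element.

Every step consists of rank queries in which it suffices to know $\min\{\rho(X),r+2\}$. Augmenting paths answer such a query in time $O(r|E|)$. At one node, $P$ is found with $O(|E|^2)$ queries, and the layers with $O(|E|^2)$ tests of freeness, each using at most $2^r$ queries. The tight sets, the sets $Q_i$ and their bases need $2^{O(r)}|E|$ further queries. So the tree is built in time $r^{O(r)}|E|^3$. Testing an element of $\Omega$ takes $O(r|E|)$ queries.
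\end{IEEEproof}

Sampling from $\Omega$ and keeping only the encodings, in the manner of Karp, Luby and Madras \cite{KLM}, gives our main result.

\begin{thm}\label{thm:main}
Let $1\le r\le\mincut(s,W)$ and $0<\varepsilon<1$.
\begin{enumerate}
\item An integer $U$ with $N_r(W)\le U\le2(3r^4)^rN_r(W)$ can be computed in deterministic time $r^{O(r)}|E|^3$.
\item A randomized algorithm with expected running time $r^{O(r)}\varepsilon^{-2}|E|^3$ outputs a number that, with probability at least $3/4$, lies between $(1-\varepsilon)N_r(W)$ and $(1+\varepsilon)N_r(W)$.
\item One of the $N_r(W)$ classes can be drawn exactly uniformly in expected time $r^{O(r)}|E|^3$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
For 1), take $U=|\Omega|$.

To draw a uniform element of $\Omega$, choose one of the products with probability proportional to its size, and then choose each coordinate uniformly. The element is an encoding with probability
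\[
\pi=\frac{N_r(W)}{|\Omega|}\ge\frac1{2(3r^4)^r}.
\]
Repeating until an encoding appears proves 3).

For 2), make $n=\lceil8(3r^4)^r\varepsilon^{-2}\rceil$ independent draws, and output $|\Omega|$ times the fraction of them that are encodings. By Chebyshev's inequality, the relative error exceeds $\varepsilon$ with probability at most $1/(n\pi\varepsilon^2)\le1/4$.
\end{IEEEproof}

The number $U$ may safely replace $N_r$ in Theorem~\ref{thm:known}. Doing so lengthens a field symbol by $O(r\log r)$ bits, whatever the size of the network.

We turn to the converse statements. They hold already for $W=E$, a single sink, and $r<C_{\min}$. The exponential time hypothesis (ETH) says that, for some $\delta>0$, no algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$. The randomized ETH says the same of randomized algorithms with bounded error. We use two known results.
\begin{itemize}
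\item Counting the $k$-edge matchings of a graph on $\nu$ vertices is $\#\mathrm{W}[1]$-hard with parameter $k$ \cite{Cur}. Under ETH it cannot be done in time $f(k)\nu^{o(k/\log k)}$ for any computable $f$ \cite{CM}.
\item Under the randomized ETH there is $\delta_0>0$ such that no bounded-error algorithm decides, in time $O(2^{\delta_0\sigma})$, whether a graph with $\sigma$ vertices and edges in total has an independent set of a given size. This is the standard consequence of the sparsification lemma \cite{IPZ}.
\end{itemize}
Both proofs count primary sets. To show that a set $A$ is not primary, we exhibit another cut for $A$ of size at most $|A|$ and apply Proposition~\ref{prop:flat}. For instance, a channel whose tail has only one incoming channel belongs to no primary set, since it can be replaced by that channel.

\begin{thm}\label{thm:exact}
Computing $N_r$ is $\#\mathrm{W}[1]$-hard with parameter $r$, under parameterized Turing reductions. Under ETH, it cannot be done in time $f(r)|E|^{o(r/\log r)}$ for any computable $f$.
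\end{thm}

\begin{IEEEproof}
We pass from matchings to forests by interpolation, an idea also used in \cite{BR}. Let $H$ be a simple graph on $\nu$ vertices whose $k$-edge matchings are to be counted. After adding isolated vertices, we may assume $\nu>3k$.

For $m\ge1$, form a network with source $s$, sink $t$, and one node for each vertex and each edge of $H$. For each vertex $u$ there are channels $x_u=(s,u)$ and $(u,t)$. For each edge $e=uv$ there are channels $(u,e)$ and $(v,e)$, and $m$ parallel channels from $e$ to $t$, called the \emph{outputs} of $e$. Here $C_{\min}=\nu$.

A primary set contains only channels $x_u$ and outputs. Let $A$ consist of $\{x_u:u\in I\}$ and some outputs, and let $D$ be the multiset of edges to which these outputs belong. We claim that $A$ is primary if and only if $D$ is a forest, without repeated edges, that has no vertex in $I$.

If $uv\in D$ and $u\in I$, an output of $uv$ can be replaced by $x_v$. If $D$ contains a cycle, possibly of length two, the outputs on the cycle can be replaced by the channels $x_u$ of its vertices. In both cases $A$ is not primary.

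Conversely, let $D$ be a forest avoiding $I$. Each $\Phi(x_u)$ consists of imaginary channels, so it is not contained in $\cl(A)$. Let $a\in A$ be an output of $e=uv$. Root the trees of $D-e$ so that $u$ and $v$ are roots, and feed each edge of $D-e$ from its endpoint farther from the root. This leaves $x_u$ and $x_v$ unused, so there are $|A|+1$ edge-disjoint paths to $(A-a)\cup\Phi(a)$. Hence $\Phi(a)\not\subseteq\cl(A)$, and the claim follows.

Writing $v(D)$ for the number of vertices covered by $D$, we obtain
\[
N_r=\sum_{\substack{D\text{ a forest of }H\\ |D|\le r}}m^{|D|}\binom{\nu-v(D)}{r-|D|}.
\]
This polynomial in $m$ is determined by its values at $m=1,\dots,r+1$. Let $c_i$ be the number of $k$-edge forests covering exactly $i$ vertices. For $r=k+j$ with $0\le j\le2k$, the coefficient of $m^k$ is
\[
\sum_{i=0}^{2k}c_i\binom{\nu-i}{j}.
\]
The polynomials $\binom yj$, $0\le j\le2k$, form a basis of the polynomials of degree at most $2k$, and the points $\nu-i$ are distinct. So these $2k+1$ coefficients determine all the $c_i$. In particular they determine $c_{2k}$, which is the number of $k$-edge matchings. We have made $O(k^2)$ queries, each with $r\le3k$ and $|E|=O(k\nu^2)$. Both assertions follow.
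\end{IEEEproof}

\begin{thm}\label{thm:approx}
Let $r$ be part of the input.
\begin{enumerate}
\item For some constant $\gamma>0$, it is NP-hard to approximate $N_r$ within a factor $2^{|E|^\gamma}$.
\item Under the randomized ETH, no bounded-error algorithm approximates $N_r$ within a factor $2$ in time $2^{o(r)}|E|^{O(1)}$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Let $H_0$ be a simple graph with $\nu$ vertices and at least one edge, and let $1\le k<\nu$. Let $g$ and $\lambda$ be positive integers, to be chosen later. Replace every vertex of $H_0$ by $g$ copies and every edge by a complete bipartite graph. Call the result $H$, let $d$ be its number of edges, and put
\[
m=8d(g\nu+1)^2\lambda,\qquad r=d+gk.
\]

The network has a source $s$, a sink $t$, one node for each vertex $u$ of $H$, and two nodes $e,e'$ for each edge $e=uv$ of $H$. Its channels are
\[
x_u=(s,u),\quad(u,t),\quad(u,e),\quad(v,e),\quad z_e=(e,e'),\quad y_e=(s,e'),
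\]
together with $m$ parallel \emph{outputs} from each $e'$ to $t$. We have $C_{\min}=d+g\nu>r$. The \emph{block} of $e$ consists of $y_e$, $z_e$ and the outputs of $e'$.

\noindent\textit{Case 1: $H_0$ has an independent set of size $k$.} Let $I$ be the set of the $gk$ copies of its vertices. Let $A$ consist of $\{x_u:u\in I\}$ and one output from each block. Take the output $a\in A$ in the block of $e$. Feed every other output in $A$ through its own $y$-channel, and feed $z_e$ through an endpoint of $e$ outside $I$. This gives $|A|+1$ edge-disjoint paths to $(A-a)\cup\{y_e,z_e\}$, so $\Phi(a)\not\subseteq\cl(A)$. Thus $A$ is primary, and
\begin{equation}\label{eq:yes}
N_r\ge m^d.
\end{equation}

\noindent\textit{Case 2: $H_0$ has no such set.} Let $A$ be a primary set of size $r$, and let $I=\{u:x_u\in A\}$. All other channels of $A$ lie in blocks. We make two observations.
\begin{itemize}
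\item If $A$ contains an output of $e'$, then it contains nothing else from that block. Otherwise the two channels could be replaced by $y_e$ and $z_e$.
\item If both endpoints of $e$ are in $I$, then $A$ contains at most $y_e$ from that block. Indeed, $z_e$ could be deleted, and an output could be replaced by $y_e$.
\end{itemize}

Let $\ell$ be the number of blocks with no output in $A$, and let $h$ be the number of edges of $H$ inside $I$. The observations give $h\le\ell$ and $r\le|I|+(d-\ell)+2\ell-h$. The latter inequality says that $|I|-h\ge gk-\ell$.

Deleting at most $h$ vertices from $I$ leaves an independent set $I_0$ with $|I_0|\ge gk-\ell$. It is contained in the set $J^*$ of all copies of some independent set $J$ of $H_0$, and $|J^*|\le g(k-1)$. Hence $\ell\ge g$. Also $|J^*\setminus I_0|\le\ell$ and $|I\setminus I_0|\le\ell$, so $I$ differs from $J^*$ in at most $2\ell$ vertices.

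Now fix $\ell$. There are at most $2^\nu$ choices for $J$, and then at most $(g\nu+1)^{2\ell}$ for $I$. There are at most $(4d)^\ell$ choices for the blocks without an output and their intersections with $A$, and $m^{d-\ell}$ for the outputs. Therefore
\begin{equation}\label{eq:no}
N_r\le2^\nu m^d\sum_{\ell\ge g}(2\lambda)^{-\ell}\le2^\nu\lambda^{-g}m^d.
\end{equation}

For 1), take $\lambda=2$ and $g=3\nu$. The bounds (\ref{eq:yes}) and (\ref{eq:no}) differ by a factor $2^{2\nu}$, and $|E|\le\nu^{c}$ for an absolute constant $c$. For $\gamma<1/c$, an approximation within a factor $2^{|E|^\gamma}<2^\nu$ distinguishes the two cases.

For 2), suppose that a factor $2$ is achieved in time $2^{o(r)}|E|^c$ with $c\ge1$. Fix an integer $g>c/\delta_0$ and take $\lambda=2^{\lceil(\nu+3)/g\rceil}$. The two bounds now differ by a factor of at least $8$, so the algorithm distinguishes the cases. If $H_0$ has $\sigma$ vertices and edges in total, then $r\le g^2\sigma$ and $|E|\le2^{\sigma/g}\sigma^{O(1)}$. The total time is $2^{(c/g+o(1))\sigma}$, which contradicts the choice of $\delta_0$.
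\end{IEEEproof}

We can now compare with the algorithm of \cite{GY}. It is exact and accepts an arbitrary list of wiretap sets, but for security-level $r$ it takes time $|E|^{\Theta(r)}$ in the worst case. By Theorem~\ref{thm:exact}, under ETH no exact method can lower this exponent to $o(r/\log r)$. By Theorem~\ref{thm:main}, the exponent drops to $3$ once randomization and any fixed relative error are allowed.

Two limitations remain. We have not closed the gap between the factor $r^{O(r)}$ in Theorem~\ref{thm:main} and the exponential lower bound in Theorem~\ref{thm:approx}. Also, our results concern the sufficient bound $N_r$, not the least field size over which an SLNC exists. The worst-case factor in Theorem~\ref{thm:encode} is large, but the actual overhead can be small, as the following example shows.

\begin{eg}
Let $s$ be joined to each of three relay nodes by two channels. Let relay $i$ be joined to a single sink by $m_i-2$ channels, where $(m_1,m_2,m_3)=(10^6,10^3,10^2)$. Then $|E|=1\,001\,100$ and $C_{\min}=6$. Take $W=E$ and $\omega=r=3$.

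A flat contains none, one or all of the $m_i$ channels incident with relay $i$. Hence $N_3$ is the coefficient of $x^3$ in $\prod_{i=1}^3(1+m_ix+x^2)$, namely
\[
N_3=m_1m_2m_3+2(m_1+m_2+m_3)=100\,002\,002\,200.
\]
There are about $1.67\times10^{17}$ triples of channels. A uniformly drawn triple is therefore primary only about once in $1.67\times10^6$ trials.

At the root of our tree, $P=E$. A set of at most three channels is free exactly when it contains at most one outgoing channel of each relay. We may choose the layers as follows.
\begin{itemize}
\item The first $98$ layers contain one outgoing channel of each relay.
\item The next $6$ contain one source channel and one outgoing channel of each of relays $1$ and $2$.
\item The next $894$ contain one outgoing channel of each of relays $1$ and $2$.
\item The remaining layers are singletons.
\end{itemize}
Thus $\tau_3=104\ge2r^3=54$, and the root is already a leaf. In Lemma~\ref{lem:cover}, take the two source channels entering a relay as the basis of the corresponding set $Q_i$. This gives $|P_3|=312$, $|P_2|=2100$ and $|P_1|=1\,001\,100$, so that
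\[
|\Omega|=655\,920\,720\,000<7N_3.
\]
The deterministic bound exceeds $\log_2N_3$ by less than three bits, and the sampler needs fewer than seven trials on average to return a uniformly random class.
\end{eg}

\end{document}
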